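\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{The critical sample spacing for dual certificates in non-negative Gaussian super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-negative point sources blurred by the kernel $e^{-t^2/\sigma^2}$ can be located as the maximisers of a dual certificate. We ask how finely the blurred signal must be sampled for the best certificate to be as well conditioned as it is under continuous observation. For at most $K$ sources, with no separation assumption, there is a sharp transition at the spacing $\pi\sigma/\sqrt{8K}$. Below it, the two condition numbers agree up to an exponentially small relative error for every configuration. Above it, there are configurations for which every certificate is exponentially worse. We also show that the non-degenerate source condition always holds below the transition and can fail at three times the critical spacing. The proofs combine a random matrix identity with zero counting for exponential sums.
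\end{abstract}

\section{Problem setup}

Let $x=\sum_{k=1}^K a_k\delta_{t_k}$, with weights $a_k>0$ and distinct locations $t_k$ in the interior of $I=[0,1]$. We observe its convolution with $\phi(t)=e^{-t^2/\sigma^2}$ on a grid $S=\{s_1,\ldots,s_M\}$ of spacing $s_{j+1}-s_j=h$:
\[
y_j=\sum_{k=1}^K a_k\phi(t_k-s_j).
\]
In the absence of noise, $2K+1$ samples determine $x$ among non-negative measures, however close the sources are \cite{srr,ettt}. One way to find $x$ is to minimise the total mass subject to the data. The dual of this program is
\begin{equation}
\max_{\lambda\in\R^M}\ \mathbf y^T\lambda
\quad\text{subject to}\quad
q_\lambda(t):=\sum_{j=1}^M\lambda_j\phi(t-s_j)\le1\quad\forall t\in I.
\label{eq:dual}
\end{equation}
We call $\lambda$ a \emph{certificate} if $q_\lambda=1$ at the sources and $q_\lambda<1$ elsewhere on $I$. The locations are then the maximisers of $q_\lambda$, and the weights solve a linear system with matrix $\Phi=[\phi(t_k-s_j)]_{j,k}$.

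Chr\'etien, Thompson and Toader \cite{ctt,ctt2} bounded the errors that an inexact $\lambda$ causes in these two steps. Their constants involve $M$, the norm of the certificate, its curvature $q_\lambda''(t_k)$ and $\sigma_{\min}(\Phi)$. They remark that the dependence on $M$ should really be a dependence on the density of the samples. In this paper we find the density beyond which further samples stop affecting the conditioning.

To compare $S$ with continuous observation, put
\[
\langle f,g\rangle_S=h\sum_{j=1}^M f(s_j)g(s_j),\qquad
\langle f,g\rangle_\R=\int_\R fg,
\]
and let $\mu$ stand for $S$ or $\R$. Write $\phi_t(s)=\phi(s-t)$, and $\phi_t'$, $\phi_t''$ for its derivatives in $t$. After absorbing a factor $h$ into $\lambda$, we have $q_\lambda(t)=\langle\lambda,\phi_t\rangle_\mu$. This formula also defines certificates $\lambda\in L^2(\R)$.

If $q_\lambda''(t_k)\neq 0$, a small perturbation $e$ of $\lambda$ moves the maximiser $t_k$ by $-\langle e,\phi'_{t_k}\rangle_\mu/q_\lambda''(t_k)$ to first order. Certificates are in general not unique, and curvature can be gained at the cost of a larger norm. We therefore measure $e$ relative to $\lambda$ and allow the best certificate for each source:
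\begin{equation}
\kappa_k(\mu)=\inf_{\lambda\ \text{certificate}}
\frac{\|\lambda\|_\mu\,\|\phi'_{t_k}\|_\mu}{|q_\lambda''(t_k)|}.
\label{eq:kappa}
\end{equation}
The infimum of the empty set is $+\infty$. The corresponding quantity for the weights is
\[
\alpha(\mu)=\min_{\|\mathbf a\|_2=1}\Big\|\sum_k a_k\phi_{t_k}\Big\|_\mu,
\qquad\text{so that}\quad \alpha(S)=\sqrt h\,\sigma_{\min}(\Phi).
\]

Finally, let $\lambda_V$ be the solution of least norm of
\begin{equation}
q_\lambda(t_k)=1,\qquad q_\lambda'(t_k)=0,\qquad k=1,\ldots,K,
\label{eq:interp}
\end{equation}
and write $q_V=q_{\lambda_V}$. The \emph{non-degenerate source condition} of Duval and Peyr\'e \cite{dp} requires that $\lambda_V$ be a certificate with $q_V''(t_k)<0$ for all $k$. It guarantees that least squares with a total mass penalty returns exactly $K$ sources at low noise. Duval \cite{duval} proved it for continuous observation, for samples confined to a small interval, and for sampling measures sufficiently close to Lebesgue measure. He also showed that it can fail for other samples. We will determine the spacing it requires up to a factor of three.

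\section{Conditioning as the spacing $h$ varies}

In this section we state three theorems, all governed by the spacing
\[
h_n^*=\frac{\pi\sigma}{2\sqrt n}.
\]
For $0<\varepsilon\le\frac12$, we say that $S$ is \emph{$(n,\varepsilon)$-fine} if
\begin{equation}
h\le\frac{\pi\sigma}{2w},\qquad s_1\le-2\sigma w,\qquad s_M\ge1+2\sigma w,
\qquad\text{where}\quad w=\sqrt n+\sqrt{\log(5\sqrt n/\varepsilon)}.
\label{eq:fine}
\end{equation}

\begin{theorem}
\textbf{(No loss below the critical spacing)}
The following hold for every $K\geq1$ and every configuration of at most $K$ sources.

(a) If $S$ is $(2K+1,\varepsilon)$-fine, then the non-degenerate source condition holds and, for every $k$,
\[
\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\kappa_k(S)}{\kappa_k(\R)}\le\frac{1+\varepsilon}{1-\varepsilon}.
\]

(b) If $S$ is $(K,\varepsilon)$-fine, then $|\alpha(S)/\alpha(\R)-1|\le\varepsilon$.
\label{thm:fine}
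\end{theorem}

Both $\kappa_k(\R)$ and $1/\alpha(\R)$ blow up as sources approach each other, but the grid need not be refined when this happens. For fixed $\varepsilon$, a single grid of $O(K+\sqrt K/\sigma)$ points serves all configurations. If $h=\rho h^*_{2K}$ with $\rho<1$ fixed, and the window is as in \eqref{eq:fine}, then $\varepsilon$ can be taken exponentially small in $K$. The proof also gives the optimal certificate in closed form, in \eqref{eq:best}.

The next result shows that the constant in $h_n^*$ cannot be increased, however wide the window is.

\begin{theorem}
\textbf{(Exponential loss above the critical spacing)}
For every $\rho>1$ there are $c>0$ and $K_0$ such that the following hold whenever $K\ge K_0$, $M\ge2$ and $S$ meets $(0,1)$.

(a) If $h=\rho h^*_{2K}$, some configuration of at most $K$ sources has $\kappa_k(S)\ge e^{cK}\kappa_k(\R)$ for every $k$.

(b) If $h=\rho h^*_{K}$, some configuration of at most $K$ sources has $\alpha(S)\le e^{-cK}\alpha(\R)$.
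\label{thm:coarse}
\end{theorem}

Thus the locations need a grid $\sqrt2$ times as dense as the weights do. On somewhat coarser grids, $\lambda_V$ is no longer feasible for \eqref{eq:dual}.

\begin{theorem}
\textbf{(Failure of the source condition)}
For every $\rho\ge3$ there is $K_0$ with the following property. Let $K\ge K_0$, $h=\rho h^*_{2K}$ and $M>2K$, and let $S$ be symmetric about a point of $(0,1)$. Then some configuration of $K-1$ or $K$ sources has $q_V''(t_k)>0$ for every $k$.
\label{thm:fail}
\end{theorem}

The sampling theorem of \cite{bf} assumes separated sources. Without separation, the closest work is in approximation theory. Erd\'elyi \cite{erdelyi} proved a Bernstein inequality of order $\sqrt n$ for sums of $n$ shifted Gaussians, with an unspecified constant. It already implies that a spacing of order $\sigma/\sqrt n$ preserves their norms up to constants. Erd\'elyi, Musco and Musco \cite{emm} bounded the Fourier tails of such sums, starting at $3\sqrt2$ times the frequency in our Lemma~\ref{lem:tail}. Zhang \cite{zhang} showed that coalescing frequencies are extremal in a related problem with a one-sided exponential weight. Gassiat and Naulet \cite{gn} bounded $\alpha(\R)$ in terms of the separation, and Theorem~\ref{thm:fine}(b) transfers their bound to $\Phi$.

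When all sources coalesce, our Gram matrices become those of the discrete Gaussian orthogonal polynomials, and $h_n^*$ is the point of their Douglas--Kazakov transition \cite{dk,lw}. Theorem~\ref{thm:coarse}(b) is an expression of that known transition, although we prove it directly. Our contribution is to show that no other configuration causes an earlier transition, and to treat the certificates, which are subject to an inequality constraint on all of $I$.

\section{Proofs}

The statements are invariant under a common dilation of $I$, $S$ and $\sigma$. We therefore take $\sigma=\sqrt2$, so that $\phi(t)=e^{-t^2/2}$ and $h_n^*=\pi/\sqrt{2n}$, with $I$ a compact interval. Unmarked norms and inner products are those of $L^2(\R)$, and $\hat f$ is the unitary Fourier transform. We write $\Lambda=s_1+h\Z$ and $\|f\|_\Lambda^2=h\sum_{s\in\Lambda}f(s)^2$.

For $\tau\in\R^n$, let $V_\tau$ be the span of $\phi_{\tau_1},\ldots,\phi_{\tau_n}$, where a node repeated $l$ times contributes its derivatives of order less than $l$. Let $\psi_j$ be the orthonormal Hermite functions and $\mathcal H_n=\spn(\psi_0,\ldots,\psi_{n-1})$. The operator $D=\frac{d}{ds}+s$ satisfies
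\[
D\phi_t=t\phi_t,\qquad D\psi_j=\sqrt{2j}\,\psi_{j-1}.
\]

\subsection{Proof of Theorem \ref{thm:fine}}

We first localise $V_\tau$ in space and frequency, uniformly in $\tau$. Let $H$ be a random $n\times n$ Hermitian matrix with density proportional to $e^{-\tr H^2}$. We use three standard facts.
\begin{itemize}
\item The eigenvalues of $H$ have density proportional to $\prod_{i<j}(\xi_i-\xi_j)^2e^{-\|\xi\|_2^2}$.
\item For $\theta\in\R$, we have \cite{ht}
\begin{equation}
\E\tr e^{\theta H}=e^{\theta^2/4}\sum_{j<n}\sum_{l\le j}\binom jl\frac{(\theta^2/2)^l}{l!}
\le n\,e^{\theta^2/4+\sqrt{2n}|\theta|}.
\label{eq:gue}
\end{equation}
\item Let $U$ be Haar unitary, $T=\operatorname{diag}(\tau)$ with distinct entries, and $z\ne0$. As a function of $\xi$, $\det[e^{z\xi_j\tau_k}]$ is a non-zero constant times $\prod_{i<j}(\xi_i-\xi_j)\,\E e^{z\tr(\operatorname{diag}(\xi)UTU^*)}$. This is the Harish-Chandra--Itzykson--Zuber formula \cite{iz}.
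\end{itemize}
The use of the last formula to turn a Gaussian determinant into a shift of $H$ is familiar in random matrix theory \cite{johansson}. On the Fourier side the shift will be imaginary.

\begin{lemma}
\textbf{(Tails of a sum of Gaussians)}
Let $\tau\in\R^n$, $f\in V_\tau$, $\|f\|=1$ and $v\ge0$. Then $ne^{-v^2}$ bounds the integral of $|\hat f|^2$ over each of the half-lines $\pm\omega\ge\sqrt{2n}+v$. It also bounds the integral of $f^2$ over each of $s\ge\max\tau+\sqrt{2n}+v$ and $s\le\min\tau-\sqrt{2n}-v$.
\label{lem:tail}
\end{lemma}

\begin{IEEEproof}
By continuity we may assume that the nodes are distinct. Extend $f$ to an orthonormal basis $(f_k)$ of $V_\tau$. Take either $g_k=f_k$ and $z=1$, or $g_k=\hat f_k$ and $z=-i$. In both cases the $g_k$ are an orthonormal basis of the span of the functions $e^{-\xi^2/2+z\tau_k\xi}$.

The probability density $|\det[g_k(\xi_j)]|^2/n!$ has one-dimensional marginals $\frac1n\sum_k|g_k|^2$. By the third fact, it is proportional to
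\[
\prod_{i<j}(\xi_i-\xi_j)^2e^{-\|\xi\|_2^2}\;\E e^{\tr(\operatorname{diag}(\xi)Y)},
\qquad Y=zU_1TU_1^*+\bar zU_2TU_2^*,
\]
with $U_1,U_2$ independent Haar unitaries. The law of $Y$ is invariant under unitary conjugation. Taking $H$ independent of $Y$, we obtain
\begin{equation}
\sum_k\int e^{\theta\xi}|g_k(\xi)|^2d\xi
=\frac{\E\big[e^{\tr HY}\tr e^{\theta H}\big]}{\E\,e^{\tr HY}}
=\frac{\E\big[e^{\tr Y^2/4}\tr e^{\theta(H+Y/2)}\big]}{\E\,e^{\tr Y^2/4}}.
\label{eq:shift}
\end{equation}
In the second step we completed the square in $H$ for fixed $Y$. That identity holds for Hermitian $Y$, and hence for all complex $Y$, because both sides are entire. In both of our cases $\tr Y^2$ is real, so the weight $e^{\tr Y^2/4}$ is positive.

If $z=-i$, then $Y$ is skew-Hermitian. For $A$ Hermitian and $B$ skew-Hermitian, it is known that $|\tr e^{A+B}|\le\tr e^A$ (cf.\ \cite{bernstein}). Indeed, for $C=e^{A/l}e^{B/l}$, H\"older's inequality gives $|\tr C^l|\le\tr(CC^*)^{l/2}=\tr e^A$, and $C^l\to e^{A+B}$ as $l\to\infty$. So \eqref{eq:shift} is at most $\E\tr e^{\theta H}$.

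If $z=1$, then $Y/2$ is Hermitian with eigenvalues at most $\max\tau$. For $\theta\ge0$, \eqref{eq:shift} is therefore at most $e^{\theta\max\tau}\,\E\tr e^{\theta H}$. For $\theta\le0$ the same holds with $\min\tau$.

All four bounds follow from \eqref{eq:gue} and Markov's inequality with $\theta=\pm2v$.
\end{IEEEproof}

\begin{lemma}
\textbf{(Sampling and quadrature)}
If $S$ is $(n,\varepsilon)$-fine, $\tau\in I^n$ and $f\in V_\tau$, then
\[
\big|\|f\|_S-\|f\|\big|\le\varepsilon\|f\|,\qquad
\Big|\langle1,f\rangle_S-\int f\Big|\le\frac{e^{-n}}{10}\|f\|.
\]
\label{lem:sample}
\end{lemma}

\begin{IEEEproof}
Let $\|f\|=1$, $u=\sqrt{2\log(5\sqrt n/\varepsilon)}>2$ and $W=\sqrt{2n}+u$. Condition \eqref{eq:fine} says that $h\le\pi/W$ and that $S$ extends at least $2W$ beyond both ends of $I$.

We obtain pointwise bounds by an argument of Borwein and Erd\'elyi \cite{be}. Take a translation-invariant space of exponential polynomials of dimension $n$, and a basis orthonormal on $[0,1]$. The sum of the squared moduli of the basis functions has integral $n$, so it is at most $n$ at some point. Translating that point to $0$ gives $|E(0)|^2\le n\int_{-1}^1|E|^2$ for every $E$ in the space.

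Apply this to $E(v)=e^{v^2/2}f(s+v)$ and to $E(v)=e^{v^2/2}\hat f(\omega+v)$. By Lemma~\ref{lem:tail}, $|f(s)|$ and $|\hat f(\omega)|$ are at most $\sqrt e\,n\,e^{-(d-\sqrt{2n}-1)^2/2}$ for $d\ge2W$, where $d=\dist(s,I)$ and $d=|\omega|$ respectively. The number $b=2W-\sqrt{2n}-1$ satisfies
\[
b>4,\qquad b^2/2\ge n+3\sqrt{2n}+(u^2+5)/2.
\]
Since $ne^{-3\sqrt{2n}-2}<1/500$, it follows that
\begin{equation}
|f(s)|,\ |\hat f(\omega)|\le\beta e^{-4(d-2W)}\quad\text{for }d\ge2W,
\qquad \beta=\frac{e^{-n-u^2/2}}{500}.
\label{eq:point}
\end{equation}
In particular $h\sum_{\Lambda\setminus S}|f|\le\beta/2$ and $h\sum_{\Lambda\setminus S}f^2\le\beta^2/4$.

Poisson summation and \eqref{eq:point} give
\[
\Big|h\sum_\Lambda f-\int f\Big|\le\sqrt{2\pi}\sum_{l\ne0}|\hat f(2\pi l/h)|\le5.1\beta,
\]
which proves the second claim.

For the first, let $B_l=[(2l-1)\pi/h,(2l+1)\pi/h]$. By Parseval's identity, $\|f\|_\Lambda$ is the $L^2(B_0)$ norm of the $2\pi/h$-periodisation of $e^{is_1\omega}\hat f(\omega)$. Hence both $\|f\|_\Lambda$ and $\|f\|$ differ from $\|\hat f\|_{L^2(B_0)}$ by at most
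\[
\sum_{l\ne0}\|\hat f\|_{L^2(B_l)}\le2\sqrt n\sum_{l\ge1}e^{-(2l-1)^2u^2/2}\le2.1\sqrt n\,e^{-u^2/2}.
\]
Therefore $|\|f\|_S-1|\le4.2\sqrt n\,e^{-u^2/2}+\beta/2\le\varepsilon$.
\end{IEEEproof}

A grid that is $(n,\varepsilon)$-fine remains so for smaller $n$, so we may assume that there are exactly $K$ sources. Part (b) is then Lemma~\ref{lem:sample} with $n=K$.

For part (a), note that \eqref{eq:fine} forces $M>2K$. Put
\[
V=\spn\{\phi_{t_k},\phi'_{t_k}:k\le K\},\qquad p(z)=\prod_{k=1}^K(z-t_k)^2,\qquad L=p(D).
\]
Then $L\phi_t=p(t)\phi_t$, and $L$ annihilates $V$. Integrating over $t$ gives
\begin{equation}
(L1)(s)=\E\,p(s+Z),
\label{eq:L1}
\end{equation}
where $Z$ is a standard normal variable.

If $t\in I$ is not a source, let $r_t$ be $\phi_t$ minus its $\mu$-orthogonal projection onto $V$. If $t$ is a source, define $r_t$ in the same way from $\phi_t''$. In both cases $r_t$ belongs to a space $V_\tau$ with $\tau\in I^{2K+1}$. Moreover $Lr_t=c_t\phi_t$, where $c_t>0$ equals $p(t)$ or $p''(t)$ respectively.

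The next lemma is a quantitative form of the T-system positivity used in \cite{srr,duval}.

\begin{lemma}
\textbf{(Positivity of the residual)}
Let $r=r_t$.

(i) If $g$ is smooth and bounded and $Lg\ge0$ on $\R$, then $\langle g,r\rangle_\mu\ge0$.

(ii) We have $\langle1,r\rangle_\mu\ge\|r\|_\mu^2/(2\cdot6^K\|r\|)$.
\label{lem:pos}
\end{lemma}

\begin{IEEEproof}
(i) For real $a$ we have $(D-a)f=\phi_a\frac{d}{ds}(f/\phi_a)$. By Rolle's theorem, a function with $Lf>0$ therefore has at most $2K$ real zeros. Likewise, a non-zero element of a space $V_\tau$ of dimension $j+1$ has at most $j$ real zeros, counted with multiplicity.

Suppose that $r$ changes sign at only $j<2K$ points. Choose $v\ne0$ vanishing at these points, in a subspace $V_\tau\subset V$ of dimension $j+1$. These zeros of $v$ are simple and it has no others. So $vr$ keeps one sign and has at most $2K$ zeros, which contradicts $\langle v,r\rangle_\mu=0$. Thus $r$ has exactly $2K$ zeros.

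Let $v\in V$ interpolate $g$ at these zeros. If $(g-v)r$ were negative at some point, then $g-v+cr$ would vanish there for some $c>0$. This function would have $2K+1$ zeros, although $L(g-v+cr)>0$. Hence $(g-v)r\ge0$, and $\langle g,r\rangle_\mu=\langle g-v,r\rangle_\mu\ge0$.

(ii) For a polynomial $P=\sum P_jz^j$, write $\|P\|_*^2=\sum2^jj!P_j^2$. Fix $s\in\R$ and let $P(z)=p(s+z)=G(z)^2$, where $G$ is real of degree $K$. The functions $(D^*-s)^j\phi_s$ are multiples of translated Hermite functions. They are orthogonal, with squared norms $\sqrt\pi\,2^jj!$. Hence
\[
\sqrt\pi\,c_te^{-(s-t)^2/4}=\langle Lr,\phi_s\rangle=\langle r,P(D^*-s)\phi_s\rangle\le\pi^{1/4}\|P\|_*\|r\|,
\]
and so $(Lr)(s)=c_te^{-(s-t)^2/2}\le\|P\|_*\|r\|$.

By Cauchy--Schwarz, $j!P_j^2\le2^j\sum_{i+l=j}i!\,l!\,G_i^2G_l^2$. Since $j\le2K$, this gives $\|P\|_*\le2^K\|G\|_*^2$. The monic Hermite polynomials $\mathrm{He}_j$, which are orthogonal for the law of $Z$ with squared norms $j!$, satisfy
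\[
\|\mathrm{He}_j\|_*^2=j!\sum_l\binom j{2l}\binom{2l}l4^{-l}\,2^{j-2l}\le3^jj!.
\]
Expanding $G$ in this basis and using \eqref{eq:L1}, we find
\[
\|G\|_*^2\le\Big(\sum_{j\le K}3^j\Big)\E\,G(Z)^2\le2\cdot3^K(L1)(s).
\]
Thus $Lr\le2\cdot6^K\|r\|\,L1$ on $\R$. Now apply (i) to $g=2\cdot6^K\|r\|-r$.
\end{IEEEproof}

For $\mu=\R$, Lemma~\ref{lem:pos}(ii) shows that $\int r_t>0$. For $\mu=S$, we combine it with both parts of Lemma~\ref{lem:sample}. Since $\varepsilon\le\frac12$ and $e^2>6$,
\[
\int r_t\ge\Big(\frac1{8\cdot6^K}-\frac{e^{-2K-1}}{10}\Big)\|r_t\|>0.
\]

Let $\ell(f)=(2\pi)^{-1/2}\int f$, so that $\ell(\phi_t)=1$ and $\ell(\phi_t')=\ell(\phi_t'')=0$. Conditions \eqref{eq:interp} say that $\langle\lambda,v\rangle_\mu=\ell(v)$ for all $v\in V$, and $\lambda_V$ is the solution that lies in $V$. Since $\lambda_V$ is $\mu$-orthogonal to $r_t$, we get
\begin{equation}
1-q_V(t)=\ell(r_t)\quad\text{if $t$ is not a source},\qquad -q_V''(t_k)=\ell(r_{t_k}).
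\label{eq:qV}
\end{equation}
These numbers are positive, which is the non-degenerate source condition.

It remains to compute $\kappa_k$. Let $V^0=V\cap\ker\ell$ and $d_k(\mu)=\dist_\mu(\phi''_{t_k},V^0)$. Every certificate satisfies \eqref{eq:interp}, so it is orthogonal to $V^0$ and $|q_\lambda''(t_k)|\le\|\lambda\|_\mu d_k(\mu)$. Therefore, on $\R$ and on any grid, fine or not,
\begin{equation}
\kappa_k(\mu)\ge\|\phi'_{t_k}\|_\mu/d_k(\mu).
\label{eq:dk}
\end{equation}
On $\R$ and on a fine grid, consider
\begin{equation}
\lambda=\lambda_V-\frac{\|\lambda_V\|_\mu^2}{|q_V''(t_k)|}\,r_{t_k}.
\label{eq:best}
\end{equation}
It satisfies \eqref{eq:interp}, and $q_\lambda\le q_V$ by Lemma~\ref{lem:pos}(i) with $g=\phi_t$. So it is a certificate. The space $V$ is the orthogonal sum of $V^0$ and $\R\lambda_V$. The component of $\phi''_{t_k}$ orthogonal to $V^0$ is thus $r_{t_k}+q_V''(t_k)\lambda_V/\|\lambda_V\|_\mu^2$, which is a multiple of \eqref{eq:best}. Hence equality holds in \eqref{eq:dk} in both cases.

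By Lemma~\ref{lem:sample}, passing from $\R$ to $S$ multiplies the numerator and the denominator in \eqref{eq:dk} by factors in $[1-\varepsilon,1+\varepsilon]$. This proves part (a).

\subsection{Proof of Theorem \ref{thm:coarse}}

Place the origin at a sample in the interior of $I$, so that $S\subset\Lambda=h\Z$. In this subsection, $c,c_1,c_2$ are positive and depend only on $\rho$.

\begin{lemma}
\textbf{(A function that the grid misses)}
Let $h=\rho h_N^*$ with $\rho>1$ and $N$ sufficiently large. Then there are an even $j$ with $2\le j<N$ and a function $f\in\psi_j+\mathcal H_j$ such that $\int f=0$ and $\|f\|_\Lambda\le e^{-cN}$.
\label{lem:miss}
\end{lemma}

\begin{IEEEproof}
For a Schwartz function $F=\sum b_j\psi_j$, comparison with the step function formed from its samples gives
\begin{equation}
\|F\|_\Lambda\le\|F\|+h\|F'\|,\qquad\text{and}\qquad
\|F'\|^2\le\|F'\|^2+\|sF\|^2=\sum(2j+1)b_j^2.
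\label{eq:step}
\end{equation}
In particular, $\|F\|_\Lambda\le(1+\rho\pi)\|F\|$ on $\mathcal H_N$. Set
\[
\xi=\frac\pi h=\frac{\sqrt{2N}}\rho,\qquad
\delta=\frac{\min(1,\rho-1)}{2\rho},\qquad
\gamma=\delta+\frac1\rho<1,\qquad m=\lfloor\delta^2N\rfloor.
\]
Let $g\in\mathcal H_m$ be odd with $\|g\|=1$, and take $F(s)=g(s)\sin\xi s$. This function is even and vanishes on $\Lambda$. An integration by parts gives
\[
\|F\|^2=\frac12-\frac12\int g(s)^2\cos(2\xi s)\,ds\ge\frac12-\frac{\|g'\|}{2\xi}\ge\frac14.
\]

We have $D(e^{\pm i\xi s}g)=e^{\pm i\xi s}(D\pm i\xi)g$, and $D$ maps $\mathcal H_m$ to itself with norm at most $\sqrt{2m}$. Therefore
\[
2^lj(j-1)\cdots(j-l+1)\,b_j^2\le\|D^lF\|^2\le(2\gamma^2N)^l.
\]
For $j\ge N$, choose $l=\lceil(1-\gamma)j\rceil$. Then $j-l+1\ge\gamma N$, so $b_j^2\le\gamma^{(1-\gamma)j}$. Let $F_N$ be the $L^2$ projection of $F$ onto $\mathcal H_N$. For large $N$ we have $\|F_N\|\ge\frac13$, and \eqref{eq:step} gives
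\[
\|F_N\|_\Lambda=\|F-F_N\|_\Lambda\le e^{-c_1N}\|F_N\|.
\]

Let $\mathcal E$ be the space of even functions in $\mathcal H_N$ with zero integral. The map $g\mapsto F_N$ is linear and injective, so the last bound holds on a subspace of $\mathcal E$ of dimension at least $\lfloor m/2\rfloor-1$. In an $L^2$-orthonormal basis of $\mathcal E$, the form $\|\cdot\|_\Lambda^2$ thus has that many eigenvalues at most $e^{-2c_1N}$. Its other eigenvalues are at most $(1+\rho\pi)^2$, so its determinant is at most $e^{-c_2N^2}$.

Now use the basis $e_i=\psi_{2i}-\nu_i\psi_0$ of $\mathcal E$, where $1\le i<N/2$ and $\nu_i=\int\psi_{2i}/\int\psi_0$. Since $\nu_i^2=\binom{2i}i4^{-i}\le1$, Hadamard's inequality bounds its $L^2$ Gram determinant by $2^N$. Its Gram determinant on $\Lambda$ therefore satisfies
\[
\prod_i\dist_\Lambda\big(e_i,\spn(e_1,\ldots,e_{i-1})\big)^2\le2^Ne^{-c_2N^2}.
\]
One of the factors is at most $2e^{-c_2N}$, and the corresponding residual is the required $f$.
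\end{IEEEproof}

We now realise $f$ by a cluster of sources. For nodes $\tau_0,\ldots,\tau_j$, let $g_i$ be the divided difference of $t\mapsto\phi_t$ on $\tau_0,\ldots,\tau_i$. As the nodes tend to $0$, $g_i$ tends to $\mathrm{He}_i\,\phi/i!$ in the Schwartz topology. The limits with $i<j$ form a basis of $\mathcal H_j$, and those with $i\ge1$ have zero integral. The last limit lies in $C_j\psi_j+\mathcal H_j$ for some $C_j>0$. So there are fixed numbers $b_i$ such that
\begin{equation}
g_j+\sum_{i=1}^{j-1}b_ig_i\to C_jf,
\qquad\text{while}\qquad
\dist_\R\big(g_j,\spn(g_0,\ldots,g_{j-1})\big)\to C_j.
\label{eq:limit}
\end{equation}

For (a), take $N=2K$ and the $j/2$ sources $t_l=l\Delta$. Let $\tau_0,\ldots,\tau_{j-1}$ list each source twice, and let $\tau_j=t_k$. Then
\begin{equation}
V^0=\spn(g_1,\ldots,g_{j-1}),\qquad g_j\in\phi''_{t_k}/p''(t_k)+V^0.
\label{eq:dd}
\end{equation}
By \eqref{eq:limit}, $d_k(S)\le2e^{-cN}d_k(\R)$ for all $k$ once $\Delta$ is small. Since $S$ contains $h$ or $-h$, we also have $\|\phi_0'\|_S^2\ge h^3e^{-h^2}$, which is of order $N^{-3/2}$. Inequality \eqref{eq:dk} on $S$, together with the equality on $\R$, now gives (a) with a smaller $c$.

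For (b), take $N=K$ and the $j+1$ sources $\tau_i=i\Delta$. The vector of weights of $g_i$ is $\Delta^{-i}\mathbf w_i$, where $\mathbf w_i\neq0$ does not depend on $\Delta$. The first limit in \eqref{eq:limit} gives
\[
\alpha(S)\le\big(C_je^{-cN}+o(1)\big)\Delta^j/\|\mathbf w_j\|_2\qquad(\Delta\to0).
\]
On the other hand, if $\sum_{i\le j}\beta_ig_i$ has unit norm in $L^2(\R)$, then the $\beta_i$ stay bounded and $|\beta_j|\le1/C_j+o(1)$. Hence $\alpha(\R)\ge(C_j-o(1))\Delta^j/\|\mathbf w_j\|_2$, and (b) follows.

\subsection{Proof of Theorem \ref{thm:fail}}

Place the origin at the centre of $S$. Put $\chi=1$ if $\Lambda=h\Z$ and $\chi=-1$ if $\Lambda=h(\Z+\frac12)$, and choose $m\in\{K-1,K\}$ with $(-1)^m=\chi$. Let $Q$ be the monic polynomial of degree $2m$ that minimises $\|Q\phi\|_S$, and let $r=Q\phi$.

Take the $m$ sources $t_l=l\Delta$. By \eqref{eq:dd}, $r_{t_k}/p''(t_k)$ tends to $r/(2m)!$ in the Schwartz topology as $\Delta\to0$. Identity \eqref{eq:qV} holds on any grid with $M>2m$. It is therefore enough to prove that $\int r<0$.

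The polynomial $Q$ is an even orthogonal polynomial for a measure supported on $S$. Its zeros $\pm z_1,\ldots,\pm z_m$, with $0<z_1<\cdots<z_m$, lie in $(s_1,s_M)$, and there is a point of $S$ strictly between any two of them \cite[Theorems 3.3.1 and 3.41.2]{szego}. So an interval of length $d$ contains at most $d/h+2$ zeros. In particular $z_j\ge(j-1)h$. Integrating over level sets also gives
\begin{equation}
\sum_{Q(z)=0}g(z)\le\frac1h\int g+2\max g
\qquad\text{for every unimodal }g\ge0.
\label{eq:count}
\end{equation}

Let $\omega=2\pi/h$. Poisson summation gives $h\sum_\Lambda r=\int r+2\sum_{l\ge1}\chi^l\int r(s)e^{il\omega s}ds$. Moving these integrals to the line $\operatorname{Im}s=\eta>0$ and summing the series, we obtain
\begin{equation}
\int r=h\sum_\Lambda r-2\chi\int_{\R+i\eta}\frac{r(s)e^{i\omega s}}{1-\chi e^{i\omega s}}\,ds.
\label{eq:contour}
\end{equation}
For $s=v+i\eta$, write $r(s)e^{i\omega s}=r(i\eta)e^{-\omega\eta}e^{\Psi(v)}$ with $\Psi(0)=0$. With sums taken over the zeros of $Q$,
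\[
\Psi'(0)=i\Big(\omega-\eta-\sum_z\frac{\eta}{\eta^2+z^2}\Big),\qquad
\Psi''(v)=-1-\sum_z\frac1{(s-z)^2}.
\]
By \eqref{eq:count}, the first sum lies between $0$ and $\omega/2+2/\eta$. For large $K$, we can thus choose $\eta\in[\omega/3,\omega]$ with $\Psi'(0)=0$.

The real part of $-(s-z)^{-2}$ is $(\eta^2-(v-z)^2)/(\eta^2+(v-z)^2)^2$. Its positive part is unimodal in $z$, with integral $1/\eta$ and maximum $1/\eta^2$. Since $h\eta\ge2\pi/3$, \eqref{eq:count} shows that, for large $K$ and all $v$,
\[
\operatorname{Re}\Psi''\le-1+\frac1{h\eta}+\frac2{\eta^2}\le-\frac12,\qquad
\sum_z\frac1{|s-z|^2}\le\frac{\pi}{h\eta}+\frac2{\eta^2}\le2,\qquad
|\Psi'''|\le\frac4\eta.
\]
By symmetry $b=-\Psi''(0)$ is real, so $b\in[\frac12,3]$. We have shown that $|e^{\Psi(v)}|\le e^{-v^2/4}$ and $|\Psi(v)+bv^2/2|\le|v|^3/\eta$. Also $|e^{i\omega s}|=e^{-\omega\eta}$ on the line. As $K\to\infty$, the integral in \eqref{eq:contour} therefore equals $r(i\eta)e^{-\omega\eta}(\sqrt{2\pi/b}+o(1))$, uniformly in $S$.

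Our choice of $m$ makes $\chi r(i\eta)$ positive. For large $K$, the term subtracted in \eqref{eq:contour} is then at least
\begin{equation}
e^{\eta^2/2-\omega\eta}\prod_{j=1}^m(\eta^2+z_j^2)
\ge e^{-\omega^2/2}(1+z_m^2)\big((m-2)!\,h^{m-2}\big)^2.
\label{eq:alias}
\end{equation}

It remains to bound the sum over $\Lambda$. The points of $\Lambda$ in $[-z_m,z_m]$ belong to $S$, and $\|r\|_S\le\|s^{2m}\phi\|_S$ by the minimality of $Q$. Outside this interval, $|r|\le s^{2m}\phi$. The function $s^{2m}\phi$ is unimodal on each half-line, and both its maximum and its integral are $O((2m/e)^m)$. Hence, with an absolute constant $C$,
\begin{equation}
h\sum_\Lambda|r|\le\sqrt{2z_m+h}\,\|s^{2m}\phi\|_S+h\sum_\Lambda s^{2m}\phi
\le C(1+z_m^2)(2m/e)^m.
\label{eq:sum}
\end{equation}

Finally, $h^2=\rho^2\pi^2/(4K)$ and $\omega^2/2=8K/\rho^2$. By Stirling's formula, the ratio of the right-hand sides of \eqref{eq:alias} and \eqref{eq:sum} is
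\[
\exp\Big(K\Big[\log\frac{\rho^2\pi^2}8-1-\frac8{\rho^2}\Big]+O_\rho(\log K)\Big).
\]
The bracket exceeds $\frac12$ when $\rho\ge3$. So $\int r<0$ for large $K$, as required.

\section{Conclusion}

For at most $K$ sources and large $K$, equispaced samples condition the location step of the dual approach as well as continuous observation does, up to the spacing $\pi\sigma/\sqrt{8K}$. For the weights the corresponding spacing is $\pi\sigma/\sqrt{4K}$. Both constants are sharp, and exceeding either by a fixed factor causes a worst-case loss that is exponential in $K$.

For the non-degenerate source condition we have determined the order $\sigma/\sqrt K$ of the threshold, but its constant only within a factor of three. That constant, the exact exponent in Theorem~\ref{thm:coarse} and the case of irregular samples remain open.

\end{document}
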